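# Resolution Limits and Sharp Thresholds for Convex Recovery in Heterogeneous Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heterogeneous stochastic block model every community has its own size and density. Jalali, Han, Dumitriu and Fazel gave sufficient conditions for a nuclear norm program to recover such a model exactly. They concluded that communities of size $\sqrt{\log n}$ can be recovered next to much larger and sparser ones. We determine how far this program can go.

First, one edge leaving the smallest community forces its size to be at least about $1/p_{\min}$, and at least of the order of the fourth root of the size of any community that is not nearly a clique. The two convex recovery theorems of Jalali et al. are therefore false as stated, and the program fails on their $\sqrt{\log n}$ example. Second, for arbitrary sizes and densities with at least logarithmic internal degrees, we give a condition that is necessary and sufficient up to an absolute constant. Third, for small communities in sparse graphs we find the sharp threshold for the smallest relative density. It is the larger of $\kappa\sqrt{nq}$ and the square root of the maximum ambient degree. The constant $\kappa$ equals $3\pi/8$ for dense communities, and climbs to $2$ through infinitely many steps as they become sparser.

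## 1 Introduction

Networks often contain small, tightly knit groups next to large, loosely connected ones. Convex programs are an attractive way to find both at once, because they need little information about the model. Their behavior is well understood when the communities are comparable. When they are not, the known results are mostly sufficient conditions.

Jalali, Han, Dumitriu and Fazel [JHDF15] analyzed a nuclear norm program with no restriction on the number, sizes or densities of the communities. Their examples raise three questions. How small can a community be? How widely can the sizes be spread? Which of their conditions are artifacts of the proof? In this paper we answer these questions with matching upper and lower bounds. Section 1.4 illustrates the answers and Section 2 states the theorems.

### 1.1 The Heterogeneous Model and Convex Recovery

The $n$ nodes are partitioned into $r\ge2$ communities $V_1,\dots,V_r$ of sizes $n_k\ge2$. Independently, two nodes of $V_k$ are joined with probability $p_k$, and two nodes in different communities are joined with probability $q<p_{\min}$. Edges of the second kind are called *ambient*. The adjacency matrix $A$ has zero diagonal. The clustering matrix $Y^\star$ has entry $1$ for pairs in the same community, including the diagonal, and $0$ elsewhere.

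The program of [JHDF15], which extends that of Chen and Xu [CX16], is
$$
\max_Y\ \langle A,Y\rangle\quad\text{subject to}\quad \|Y\|_\star\le n,\qquad \sum_{u,v}Y_{uv}=\sum_k n_k^2,\qquad 0\le Y_{uv}\le1, \tag{1.1}
$$
where $\|\cdot\|_\star$ is the nuclear norm. We say that it *succeeds* if $Y^\star$ is the unique maximizer, and *fails* if $Y^\star$ is not a maximizer. All parameters may depend on $n$, and "with high probability" (w.h.p.) means with probability tending to one. Our lower bounds concern exactness of the relaxation. They do not rule out rounding, or other estimators.

### 1.2 Related Work

1. **Converses for convex programs.** For communities of equal size and density, Chen and Xu [CX16] determined the success region of (1.1) up to logarithmic factors. Vinayak, Oymak and Hassibi [VOH14] gave explicit success and failure bounds for a low rank plus sparse program. Both derive failure from the optimality conditions, as we do. Hajek, Wu and Xu [HWX16] obtained bounds matching up to constants for semidefinite programs with one hidden community or with equal communities. Our quantity $\tau$ is taken from their analysis. Sharp results for semidefinite programs include [PW15], for linear sizes, and [GFL26], for logarithmically many balanced communities.

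2. **Unequal communities.** Amini and Levina [AL18] studied the dependence of standard relaxations on strong assortativity. Gaudio and Prongpaophan [GP25] proved that the usual relaxation can fail for two equal communities of different densities. Part (1) of our Theorem 1 is a finite-sample obstruction of this kind. We borrow the name *resolution limit* from the analogous effect for modularity [FB07]. The methods of [ACX13, ZC23] recover large communities while ignoring small ones, which is a different goal.

3. **Matrices of small norm with prescribed entries on edges.** Feige and Grinberg [FG25] minimize the spectral radius of a matrix that equals one on the edges of $\mathcal G(n,1/2)$, using functions of the adjacency matrix. Their upper bounds rest on unproved assumptions. The graph energy constant $8/(3\pi)$ [Nik07] appears there too, and we claim no novelty for bounding a norm through the energy. Polynomials in non-backtracking matrices were used to build semidefinite solutions in [BMR21]. Splitting off stars at high-degree nodes goes back to [KS03]; see [ADK21] for logarithmic degrees.

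To our knowledge, no matching converse for (1.1) was known for heterogeneous communities, and no sharp constant was known for small communities, even equal ones.

### 1.3 This paper

Following [JHDF15], let $\rho_k=n_k(p_k-q)$ be the *relative density* of $V_k$, and let $\sigma_k^2=n_kp_k(1-p_k)$. Two more quantities are needed:
$$
\tau\in(q,1)\ \text{ solving }\ n_{\min}D_{\rm KL}(\tau,q)=\log n,
\qquad\qquad
\omega=\max_k\frac{\sigma_k}{p_k}. \tag{1.2}
$$
Here $D_{\rm KL}$ is the Kullback–Leibler divergence between Bernoulli laws. Roughly, $\tau$ is the largest fraction of a community to which an outside node is adjacent. We prove the following.

- Three deterministic obstructions to convex recovery (Theorem 1). The first also applies to the standard semidefinite relaxation.
- A characterization up to constants (Theorem 2). The program succeeds precisely when
$$p_{\min}-q\gtrsim\tau-q\qquad\text{and}\qquad\rho_{\min}\gtrsim\sqrt{nq}+\tau\omega .$$
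- The sharp threshold for $\rho_{\min}$ when the communities are small and the graph is sparse (Theorem 3).

The communities interact because (1.1) has only two global constraints, so all of them face the same two Lagrange multipliers. An edge leaving a small community raises the multiplier of the sum constraint. A large community then raises the multiplier of the nuclear norm, and the small community must be dense enough to pay for it.

Theorems 1 and 2 of [JHDF15] contain a Chi-square condition, which is weaker than our first inequality and is not sufficient. The gap is in their Appendix A.1, in the bound on $\mu_{k'k''}$ (numbering refers to the arXiv version). There Bernstein's inequality is applied to the number of neighbors of a node in another community, and its linear term is dropped. The resulting deviation, of order at most $\sqrt{n_kq\log n}$, can be much smaller than a single edge.

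In the other direction, their requirement $\rho_{\min}\gtrsim\max_k\sigma_k$ is stronger than necessary. Each $\sigma_k$ can be multiplied by $\tau/p_k$.

### 1.4 Examples

A triple $(N,p,j)$ denotes $j$ communities of size $N$ and density $p$, with sizes rounded as needed. All conclusions hold w.h.p. and are verified in Appendix D.

| Example | Question | Answer | Theorem |
|---|---|---|---|
| 1 | Tiny communities beside sparse ones | The program fails | 1 |
| 2 | One giant and many small communities | Exact phase diagram | 2 |
| 3 | Largest spread of sizes | $n_{\max}\asymp n_{\min}^4$ | 2 |
| 4 | Size $\sqrt{\log n}$ | Possible, with a sharp constant | 1, 3 |
| 5 | Sparser communities | A staircase of constants | 3 |

#### 1.4.1 Counter-examples and the corrected phase diagram

**Example 1.** Example 3 of [JHDF15] has $q\asymp(\log n)/n$ and a few communities of size $\sqrt{\log n}$. The others have size about $\sqrt n$ and density of order $(\log n)/\sqrt n$. Their Example 5 has the same $q$, with $n_{\min}=\log n$ and $p_{\min}\asymp\sqrt{(\log n)/n}$. The program fails on both, for every choice of the constants. It still fails if the constraints $Y\succeq0$ and $Y_{vv}=1$ are added.

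**Example 2.** Consider Example 4 of [JHDF15]:
$$
(\tfrac12n^{\epsilon},\,p,\,n^{1-\epsilon}),\qquad(\tfrac12n,\,n^{-\alpha}\log n,\,1),\qquad q=n^{-\beta}\log n,
$$
with $p$ constant, $0<\epsilon<1$ and $0<\alpha<\beta<1$. The program succeeds if
$$
\epsilon>\max\Big\{\alpha,\ \frac{1-\beta}2,\ \frac{1+\alpha}4\Big\}, \tag{1.3}
$$
and fails if the strict reverse inequality holds.

The region claimed in [JHDF15] is $\max\{\frac{1-\alpha}2,2\alpha-\beta\}<\epsilon<2(1-\alpha)$. Neither region contains the other. At $(\alpha,\beta,\epsilon)=(0.1,0.9,0.3)$ the program succeeds, although their conditions do not hold. At $(0.5,0.9,0.3)$ the hypotheses of both their theorems hold with polynomial room, and the program fails. The condition $\epsilon>2\alpha-\beta$, which they suggested might be an artifact, must be strengthened to $\epsilon>\alpha$.

#### 1.4.2 Cluster sizes: how spread, and how small

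**Example 3.** Let $q=(\log n)/n$ and let all densities equal a constant $p<1$. Suppose two sizes $N\le N'$ occur, with $\log n\ll N\le\sqrt n$. The program succeeds if $N'\ll N^4$ and fails if $N'\gg N^4$.

**Example 4.** Let $q=b(\log n)/n$ and let all densities equal a constant $p<1$. Take polylogarithmically many communities of size $x\sqrt{\log n}$, and let the rest have size $N$, where $\log n\ll N\ll\log^2n$. The sharp threshold is
$$
xp=\sqrt b\,\max\Big\{\frac{3\pi}8,\sqrt\xi\Big\},\qquad\text{where }\xi>1\text{ solves }\ b(\xi\log\xi-\xi+1)=1. \tag{1.4}
$$
The two terms cross at $b\approx14.9$. If instead $N\gg\log^2n$, the program fails for every constant $x$.

If the communities are cliques, all of them may be tiny. The critical size is then $\sqrt{e\log n}$ for $q=(\log n)/n$, and $\sqrt{\log n/\log\log n}$ for $q=1/n$.

#### 1.4.3 Dependence on the densities

**Example 5.** Let $d=nq=\log^3n$. Let every community have density $d^{-\gamma}$ and size $xd^{\gamma+1/2}$, where $\gamma>0$ is not an integer. Thus $\rho_{\min}\sim x\sqrt d$. The sharp threshold is $x=\kappa_{\lceil\gamma\rceil}$, where
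$$
\kappa_1=3\pi/8\approx1.18,\qquad\kappa_2\approx1.50,\qquad\kappa_m<2,\qquad\kappa_m\uparrow2 .
$$
Now take $\gamma=0.9$ and add one community of size $d^{1.7}$ and density $d^{-1.1}$. Its relative density is far above $\rho_{\min}$, yet it moves the threshold from $\kappa_1$ to $\kappa_2$.

## 2 Main Results

We write $\|\cdot\|$ for the spectral norm and $J$ for an all-ones matrix. The following quantities depend on the observed graph.

- $G$ is the graph of ambient edges, $B$ is its adjacency matrix, and $\Delta$ is its maximum degree.
- $e(v,V_k)$ is the number of neighbors of $v$ in $V_k$.
- $\delta_k=\min_{v\in V_k}e(v,V_k)$, $\ \hat p_k=\delta_k/n_k$, and $\delta_{\min}=\min_k\delta_k$.
- $\hat\tau=\max_k\max_{v\notin V_k}e(v,V_k)/n_k$.

### 2.1 When is Convex Recovery Impossible?

**Theorem 1.** *Consider any graph with at least one ambient edge. If $Y^\star$ is a maximizer of (1.1), then for every $k$:*

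1. $\hat p_k\ge\hat\tau$;
2. $\delta_{\min}\ge\hat\tau\sqrt{n_k(1-\hat p_k)/\hat p_k}$;
3. $\delta_{\min}\ge\max\{\sqrt\Delta,\ \|B\|_F^2/\|B\|_\star\}$.

*If $Y^\star$ is a maximizer after the constraints $Y\succeq0$ and $Y_{vv}=1$ are added, then $\delta_k\ge\hat\tau(n_k-1)$ for every $k$.*

If an edge leaves a smallest community, then $\hat\tau\ge1/n_{\min}$. Since $\delta_{\min}<n_{\min}$, parts (1) and (2) then give a resolution limit and a fourth-root law:
$$
n_{\min}\ge\frac1{\hat p_k},\qquad n_{\min}^4\ge\frac{n_k(1-\hat p_k)}{\hat p_k}\qquad\text{for every }k. \tag{2.1}
$$

### 2.2 Models Recoverable by the Convex Program

Up to constants, there are no other obstructions.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $1/n\le q\le1/2$ and that $n_kp_k\ge C\log n$ for all $k$. Put*
$$
R=\min\Big\{\frac{p_{\min}-q}{\tau-q},\ \frac{\rho_{\min}}{\sqrt{nq}+\tau\omega}\Big\}.
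$$
*If $R\ge C$, then (1.1) succeeds w.h.p. If $R\le1/41$, then (1.1) fails w.h.p.*

### 2.3 The Sharp Threshold for Small Communities

Let $d=nq$ and $I(x)=x\log(x/d)-x+d$. Let $d_*>d$ solve $I(d_*)=\log n$; this is the typical maximum ambient degree. Define the *effective density*
$$
\bar p=\min\{p_{\min},\ \rho_{\min}/\omega\},
$$
with $\bar p=p_{\min}$ if $\omega=0$.

Let $\nu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are given by $U_{-1}=0$, $U_0=1$ and $tU_j=U_{j+1}+U_{j-1}$. Define
$$
\kappa_m=\max\Big\{\frac{b_1}{\int|g|\,d\nu}\ :\ g=b_1U_1+b_3U_3+\dots+b_{2m-1}U_{2m-1}\ne0,\ \ b_j\ge0\Big\}. \tag{2.2}
$$

**Theorem 3.** *Fix an integer $m\ge1$ and $\eta\in(0,1)$. Assume:*

- **(S1)** *$d\ge1$, and both $d$ and $n_{\max}$ are $n^{o(1)}$;*
- **(S2)** *$\sum_{k:\,p_k<1}n_ke^{-c\sigma_k^2}\to0$ for every fixed $c>0$;*
- **(S3)** *$n_{\min}\bar p\to\infty$;*
- **(S4)** *$\bar p\,d_*^{\,m}\to\infty$; if $m\ge2$, also $\bar p\,d^{\,m-1}\to0$ and $d/\log n\to\infty$.*

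*Let $\Lambda=\max\{\kappa_m\sqrt d,\sqrt{d_*}\}$. Then (1.1) succeeds w.h.p. if $\rho_{\min}\ge(1+\eta)\Lambda$, and fails w.h.p. if $\rho_{\min}\le(1-\eta)\Lambda$.*

Condition (S2) makes the internal degrees concentrate. It allows polylogarithmically many communities of size $\sqrt{\log n}$, and any number of cliques. Condition (S3) keeps the first two obstructions of Theorem 1 inactive, and (S4) selects the step of the staircase.

The usual dual certificate is built from the centered adjacency matrix, whose spectrum fills $[-2\sqrt d,2\sqrt d]$. We flatten this spectrum by adding weights on pairs joined by longer non-backtracking walks. Walks of length $j$ carry weights of order $d^{-(j-1)/2}$, and negative weights are permitted only up to order $\bar p$. Each time $\bar p$ drops by a factor $d$, one more coefficient must be nonnegative. This produces the steps.

## 3 Future Directions

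**Polynomial Degrees.** Our sharp analysis uses the locally tree-like structure of the ambient graph. For polynomial $nq$ we obtain the threshold only up to constants.

**Between the Steps.** Theorem 3 does not cover $\bar p\asymp d^{-m}$, or the higher steps when $d=O(\log n)$.

**Rounding.** When the program fails, its maximizer may still determine the partition. It is open which of the three obstructions survive rounding.

## A Certificates and Proofs for Non-recoverability

Let $Q$ be the orthogonal projection onto the vectors that sum to zero on every community. A *certificate* is a triple $(\lambda,\mu,Z)$ in which $Z=QZQ$ is symmetric, $\|Z\|\le\lambda$, and
$$
Z_{uv}\le A_{uv}-\mu-\lambda/n_k\qquad\text{for }u,v\in V_k, \tag{A.1}
$$
$$
Z_{uv}\ge A_{uv}-\mu\qquad\text{for }u,v\text{ in different communities}. \tag{A.2}
$$

**Lemma 4.** *$Y^\star$ is a maximizer of (1.1) if and only if a certificate exists. If all inequalities (A.2) are strict, the maximizer is unique.*

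*Proof.* Given a certificate, put $S=\lambda(\mathrm{Id}-Q)+Z$. Then $\|S\|\le\lambda$ and $\langle S,Y^\star\rangle=\lambda n$. Hence every feasible $Y$ satisfies
$$
\langle A,Y^\star-Y\rangle\ge\langle A-\mu J-S,\ Y^\star-Y\rangle .
$$
By (A.1) and (A.2), each entry contributes a nonnegative amount on the right. If (A.2) is strict and the total is zero, then $Y$ vanishes off the diagonal blocks, and the sum constraint forces $Y=Y^\star$.

Conversely, $cJ$ with $c=\sum_kn_k^2/n^2\in(0,1)$ is strictly feasible. So if $Y^\star$ is optimal, it maximizes $\langle A-\mu J,Y\rangle-\lambda\|Y\|_\star$ over the box $0\le Y_{uv}\le1$, for some $\lambda\ge0$ and $\mu$. The subgradients of the nuclear norm at $Y^\star$ are the matrices $\mathrm{Id}-Q+Z'$ with $Z'=QZ'Q$ and $\|Z'\|\le1$. The first-order conditions on the box are (A.1) and (A.2) for $Z=\lambda Z'$. Replacing $Z$ by its symmetric part preserves them. ∎

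### A.1 Proof of Theorem 1

Take any certificate. Each row of $Z$ sums to zero over each community. Summing (A.2) and (A.1) over $u\in V_k$ therefore gives
$$
\mu\ge\hat\tau,\qquad\lambda+\mu n_k\le\delta_k\quad\text{for all }k. \tag{A.3}
$$
In particular $0<\mu<1$ and $\delta_k>0$. This proves (1).

Choose $v\in V_k$ with $e(v,V_k)=\delta_k$. Row $v$ of $Z$ is at most $-\mu$ on the $n_k-\delta_k$ non-neighbors of $v$ in $V_k$, counting $v$ itself. Its other $\delta_k$ entries in $V_k$ thus sum to at least $\mu(n_k-\delta_k)$. The row has Euclidean norm at most $\lambda$, so by Cauchy–Schwarz
$$
\lambda^2\ge\mu^2\Big(n_k-\delta_k+\frac{(n_k-\delta_k)^2}{\delta_k}\Big)=\mu^2\,\frac{n_k(n_k-\delta_k)}{\delta_k}. \tag{A.4}
$$
Since $\lambda\le\delta_{\min}$, this proves (2).

On ambient edges $Z_{uv}\ge1-\mu$. Using a row of ambient degree $\Delta$, and then $\langle Z,B\rangle\le\lambda\|B\|_\star$, we get
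$$
\lambda\ge(1-\mu)\max\{\sqrt\Delta,\ \|B\|_F^2/\|B\|_\star\}. \tag{A.5}
$$
By (A.3), $\lambda\le(1-\mu)\delta_{\min}$. This proves (3).

With the added constraints, the bounds $\|Y\|_\star\le n$ and $Y_{uv}\le1$ are redundant. The matrix $(1-c)\mathrm{Id}+cJ$ is strictly feasible for a suitable $c\in(0,1)$. Optimality of $Y^\star$ therefore yields
$$
S=\operatorname{diag}(y)+\mu J-A-P\succeq0,\qquad SY^\star=0,
$$
where $P$ is entrywise nonnegative and vanishes on the diagonal blocks. Sum row $v$ of $S$ over $V_k$. For $v\notin V_k$ this gives $\mu n_k\ge e(v,V_k)$, so $\mu\ge\hat\tau$. For $v\in V_k$ it gives $y_v=e(v,V_k)-\mu n_k$. Now $S_{vv}=y_v+\mu\ge0$ implies $\delta_k\ge\mu(n_k-1)$. ∎

We record two consequences for the random model. The average internal degree of $V_k$ has mean at most $n_kp_k$ and variance at most $2p_k(1-p_k)$. Hence
$$
\mathbb P(\delta_k>n_kp_k+x)\le2p_k(1-p_k)/x^2. \tag{A.6}
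$$
Let $l$ attain the maximum in $\omega$, and suppose $\sigma_l\ge1$ and $n_l\to\infty$. Taking $x=\sigma_l^2/2$ shows that w.h.p. $\delta_l\le\frac32n_lp_l$ and $n_l-\delta_l\ge\frac12n_l(1-p_l)$. On this event (A.4) gives, for every certificate,
$$
\lambda\ge\mu\omega/\sqrt3. \tag{A.7}
$$

### A.2 A Sufficient Condition

Let $A_k$ be the adjacency matrix of $V_k$, and let $s_k=\|A_k-p_kJ\|>0$. Call a symmetric matrix $Z_0$ *$\mu$-admissible* if $Z_0=QZ_0Q$, its diagonal blocks vanish, and it satisfies (A.2) strictly.

The next lemma scales each community down to the weight it needs. This is what removes the condition $\rho_{\min}\gtrsim\max_k\sigma_k$.

**Lemma 5.** *Let $\lambda,\mu\ge0$ and let $Z_0$ be $\mu$-admissible. The program succeeds if, for every $k$,*
$$
s_k\le\frac{\delta_k}2,\qquad\lambda+\mu n_k\le\delta_k-s_k,\qquad\|Z_0\|+\frac{4(\lambda+\mu n_k)s_k}{\delta_k}\le\lambda .
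$$

*Proof.* Fix $k$, and let $Q_k$ be the corresponding block of $Q$. Put
$$
t=\lambda+\mu n_k,\qquad\theta=\frac t{\delta_k-s_k}\le1,\qquad y=A_k\mathbf 1-(\delta_k-s_k)\mathbf 1 .
$$
Every entry of $y$ is at least $s_k$. The matrix $M=\theta\big(A_k-yy^T/\mathbf 1^Ty\big)$ is entrywise at most $A_k$, and all its row sums equal $t$. Hence $Z_k=M-(t/n_k)J=Q_kMQ_k$ satisfies (A.1).

We have $\|Q_kA_kQ_k\|\le s_k$ and $\mathbf 1^Ty\ge s_kn_k$. Also $\|Q_ky\|=\|Q_k(A_k-p_kJ)\mathbf 1\|\le s_k\sqrt{n_k}$. Therefore $\|Z_k\|\le2\theta s_k\le4ts_k/\delta_k$. Apply Lemma 4 to $Z=Z_0+\operatorname{diag}(Z_1,\dots,Z_r)$. ∎

## B Proof of Theorem 2

We use the following form of [BvH16, Corollary 3.12 and Remark 3.13].

**Lemma 6.** *There is an absolute constant $K$ with the following property. Let $W$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in absolute value. Suppose the variances in each row sum to at most $\sigma^2$. Then $\mathbb P(\|W\|>K(\sigma+t))\le Ne^{-t^2}$ for all $t\ge0$.*

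Write $N=n_{\min}$ and $h=\tau-q$. For large $C$, the number $\tau$ exists, and $h\le1/10$ by Pinsker's inequality. The bounds $D_{\rm KL}(\tau,q)\le2h^2/q$ and $D_{\rm KL}(\tau,q)\le\tau\log(\tau/q)\le\tau\log n$ give
$$
Nh^2\ge\tfrac12q\log n,\qquad N\tau\ge1. \tag{B.1}
$$
If $p_{\min}-q\ge ah$ for some $a>0$, then for all $k$
$$
\rho_k^2\ge\tfrac14\min\{C,a^2\}\,n_kp_k\log n. \tag{B.2}
$$
For $p_k\ge2q$ this follows from $\rho_k\ge n_kp_k/2$. For $p_k<2q$ it follows from (B.1).

### B.1 Sufficiency

Let $v\notin V_k$. By convexity, $n_kD_{\rm KL}(q+3h,q)\ge3\log n$. By (B.1), $n_k(4h)^2/(2q)\ge4\log n$. Chernoff's bounds and a union bound show that w.h.p.
$$
q-4h\le e(v,V_k)/n_k\le q+3h\qquad\text{for all }k\text{ and }v\notin V_k .
$$
An off-block entry of $Z_0=QBQ$ equals $A_{uv}$, minus a row average and a column average of its block, plus the average of the block. So $Z_0$ is $\mu$-admissible for $\mu=q+11h$. Note that $\mu\le\min\{11\tau,p_{\min}\}$.

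We have $Z_0=Q(B-\mathbb EB)Q$. By Lemma 6 and Chernoff's bound, w.h.p. and for all $k$,
$$
\|Z_0\|\le K'(\sqrt{nq}+\sqrt{\log n}),\qquad s_k\le K'(\sigma_k+\sqrt{\log n}),\qquad\delta_k\ge n_kp_k-3\sqrt{n_kp_k\log n},
$$
where $K'$ is absolute. By (B.2) with $a=C$, we have $\sqrt{n_kp_k\log n}\le2\rho_k/\sqrt C$ and $\rho_{\min}\ge\log n$. For large $C$ it follows, uniformly in $k$, that
$$
\delta_k\ge n_kp_k/2,\qquad s_k=o(\delta_k),\qquad\delta_k-s_k-\mu n_k\ge\rho_k/2 .
$$

Take $\lambda=\rho_{\min}/2$. The first two conditions of Lemma 5 hold. The left side of the third is at most
$$
\|Z_0\|+o(\lambda)+8\mu s_k/p_k\le88K'(\sqrt{nq}+\tau\omega)+9K'\sqrt{\log n}+o(\lambda).
$$
This is below $\lambda$ when $C$ is large. ∎

### B.2 Necessity

Let $V_1$ be a smallest community, so that at least $n/2$ nodes lie outside it. The number of edges leaving $V_1$ is binomial with mean at least $Nnq/2\to\infty$. So w.h.p. it is at least $Nnq/4$, and $\Delta\ge nq/4$.

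We claim that w.h.p.
$$
\hat\tau\ge q+h/9. \tag{B.3}
$$
If $Nh<8$, then (B.1) gives $Nq\le128/\log n$. Thus $N(q+h/9)\le1$ for large $n$, and one edge leaving $V_1$ suffices. If $Nh\ge8$, put $j=\lceil N(q+h/9)\rceil\le N(q+h/4)$. Stirling's bound and convexity give
$$
\mathbb P(\operatorname{Bin}(N,q)=j)\ge(2N)^{-1/2}e^{-ND_{\rm KL}(j/N,q)}\ge n^{-3/4}.
$$
The variables $e(v,V_1)$ for $v\notin V_1$ are independent, so (B.3) follows.

*Case 1: $p_{\min}-q\le h/20$.* Apply (A.6) to a community with $p_k=p_{\min}$, taking $x=n_kh/20$. The exceptional probability is at most $800\tau/(Nh)^2$. Treating $h\ge q$ and $h<q$ separately, (B.1) shows that $\tau/(Nh)^2\le4/N$. So w.h.p. $\hat p_k\le q+h/10<\hat\tau$, and the program fails by Theorem 1.

*Case 2: $p_{\min}-q>h/20$.* Now $R\le1/41$ means that $\sqrt{nq}+\tau\omega\ge41\rho_{\min}$. By (B.2), $\rho_{\min}\to\infty$. Let $k$ attain $\rho_{\min}$. By (A.6), w.h.p. $\delta_k-qn_k\le2\rho_{\min}$.

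Suppose that a certificate exists. By (A.3) and (B.3), $\mu\ge\max\{q,\tau/9\}$ and $\lambda\le2\rho_{\min}$. By (A.3) and (A.5),
$$
n_k>\delta_k\ge\mu n_k+(1-\mu)\sqrt\Delta .
$$
Thus $\sqrt\Delta<n_k$, so the right side increases with $\mu$. Replacing $\mu$ by $q$ gives $\sqrt\Delta\le4\rho_{\min}$, and hence $\sqrt{nq}\le8\rho_{\min}$.

Let $l$ attain $\omega$. If $\sigma_l\ge1$, then (A.7) gives $\tau\omega\le18\sqrt3\,\rho_{\min}\le32\rho_{\min}$. If $\sigma_l<1$, then $p_l\ge1/2$ and $\omega\le2$, so the same bound holds. Therefore $\sqrt{nq}+\tau\omega\le40\rho_{\min}$, a contradiction. ∎

## C Proof of Theorem 3

Throughout this appendix we assume (S1)–(S4). Implied constants may depend on fixed parameters, but not on $n$, on nodes, or on communities.

### C.1 The Constants $\kappa_m$

**Lemma 7.** *We have $\kappa_1=3\pi/8$, $\kappa_m<2$ and $\kappa_m\uparrow2$. For any $M\ge2$ and $\theta>0$ there is an odd polynomial $f=\sum_jc_jU_j$ such that*
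$$
c_1\ge1,\qquad c_3,\dots,c_{2m-1}\ge0,\qquad\max_{[-M,M]}|f|\le\kappa_m+\theta .
$$

*Proof.* The first claim is $\int|t|\,d\nu=8/(3\pi)$. The maximum in (2.2) is attained, by homogeneity and compactness, and $b_1=\int tg\,d\nu<2\int|g|\,d\nu$. By the recurrence, $g=t^{2m-1}$ has nonnegative coefficients, and its ratio $\int t^{2m}d\nu/\int|t|^{2m-1}d\nu$ tends to $2$.

For bounded $\phi$ let $c_j(\phi)=\int\phi U_j\,d\nu$. The set
$$
\{(c_1(\phi),c_3(\phi),\dots,c_{2m-1}(\phi)):\ |\phi|\le\kappa_m\}
$$
is convex and compact. Suppose it is disjoint from $\{c_1\ge1,\ c_3,\dots,c_{2m-1}\ge0\}$. Strict separation then gives $b\ge0$ with $\kappa_m\int|\sum_jb_jU_j|\,d\nu<b_1$, contradicting (2.2).

So some $\phi$ with $|\phi|\le\kappa_m$ has the required coefficients, and we may replace it by its odd part. Approximate it in $L^2(\nu)$ by an odd continuous function on $[-M,M]$ with the same bound. Approximate that function uniformly by an odd polynomial. Adding a small multiple of $U_1+U_3+\dots+U_{2m-1}$ restores the coefficient inequalities. ∎

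### C.2 The Ambient Graph

A walk is *non-backtracking* if its consecutive edges are distinct. Note that $d_*\to\infty$ and $d_*=O(d+\log n)=n^{o(1)}$.

**Lemma 8.** *Fix an integer $\ell\ge2$ and $\theta\in(0,1)$. With high probability:*

1. *$\Delta=(1+o(1))d_*$.*
2. *For all $u$, $k$ and $j\le\ell$, at most two non-backtracking walks of length $j$ in $G$ lead from $u$ to $V_k$.*
3. *All but $\sqrt n$ nodes $u$ are good, meaning that the ball of radius $\ell$ about $u$ is a tree and contains no other node of the community of $u$.*
4. *Every ball of radius $2$ contains $O(1)$ nodes of degree above $d+\theta d_*$.*

*Moreover, $\mathbb E\|B-qJ\|=O(\sqrt{d_*})$.*

*Proof.* The derivative $I'$ is increasing, concave and zero at $d$. Hence for $y\ge0$ and $0\le t\le1$,
$$
t^2I(d+y)\le I(d+ty)\le tI(d+y). \tag{C.1}
$$
A binomial variable with mean at most $d$ is at least $x\ge d$ with probability at most $e^{-I(x)}$. Therefore
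$$
\mathbb P(\Delta\ge td_*)\le n^{1-t}\qquad\text{for }t\ge1. \tag{C.2}
$$

For the lower bound in (1), fix a small $\gamma>0$ and a set of $\lceil n^{1-\gamma/2}\rceil$ nodes. Their numbers of ambient neighbors outside the set are independent binomials with mean $d(1-O(n^{-\gamma/2}))$. Each equals $j=\lfloor d+(1-\gamma)(d_*-d)\rfloor$ with probability
$$
(1+o(1))e^{-d}d^j/j!\ \ge\ n^{-(1-\gamma)-o(1)},
$$
by Stirling's formula and (C.1). So w.h.p. $\Delta\ge j\ge(1-\gamma)d_*-1$.

For (2) and (3), contract each community to a point, obtaining a loopless multigraph $\bar G$. For fixed $a$ and $b$, the expected number of its connected subgraphs with $a$ vertices and $b$ edges is
$$
O\big(n^a(n_{\max}^2q)^b\big)=n^{a-b+o(1)}.
$$
So w.h.p. every connected subgraph with at most $3\ell$ edges has at most one cycle, and there are at most $n^{1/4}$ cycles of length at most $3\ell$.

Distinct non-backtracking walks from $u$ project to distinct non-backtracking walks in $\bar G$. In a multigraph with at most one cycle, such a walk is determined by its endpoints, its length and its direction around the cycle. Three walks as in (2) would contradict this, since their union has at most $3\ell$ edges.

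If $u$ is not good, its community is within distance $\ell$ of a cycle of $\bar G$ of length at most $2\ell+1$. The degrees of $\bar G$ are at most $n_{\max}\Delta=n^{o(1)}$. Thus at most $n^{1/4+o(1)}$ nodes are not good, which proves (3).

For (4), suppose a ball of radius $2$ contains $K$ such nodes. They lie in a subtree of $G$ with at most $2K+1$ nodes, and each has at least $d+\theta d_*/2$ neighbors outside it. For a given tree, these $K$ events and the tree edges are independent. By (C.1), each event has probability at most $n^{-\theta^2/4}$. The expected number of such trees is $O(nd^{2K}n^{-K\theta^2/4})$, which tends to zero if $K>4/\theta^2$.

For the last claim we use [Seg00, Theorem 1.1]: the expected norm of a matrix with i.i.d. centered entries is at most an absolute constant times the sum of the expected largest row norm and the expected largest column norm. Let $\Xi$ be $n\times n$ with i.i.d. centered $\operatorname{Ber}(q)$ entries. The tail bound (C.2) applies to the numbers of ones in its rows and columns, so $\mathbb E\|\Xi\|=O(\sqrt{d_*})$.

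Let $W$ be the centered adjacency matrix of $\mathcal G(n,q)$. By Jensen's inequality, $\mathbb E\|B-\mathbb EB\|\le\mathbb E\|W\|$. The matrix $W$ is four times the average, over all sets $S$, of its restriction to $S\times S^c$. Each restriction is distributed as a submatrix of $\Xi$, so $\mathbb E\|W\|\le4\mathbb E\|\Xi\|$. Finally, $\|\mathbb EB-qJ\|=qn_{\max}=o(1)$. ∎

**Regular completion.** Given an integer $D\ge2$, let $X$ be the set of nodes of ambient degree above $D$, and let $G_0=G-X$. Attach infinite trees to the nodes of $G_0$ to make it $D$-regular. Let $\tilde B$ be the adjacency operator of the resulting graph. Put
$$
a=\sqrt{D-1},\qquad P_j=U_j-U_{j-2}/(D-1)\quad(j\ge1).
$$
In a $D$-regular graph, the matrices counting non-backtracking walks satisfy $N^{(1)}=\tilde B$, $N^{(2)}=\tilde B^2-D\,\mathrm{Id}$, and $N^{(j+1)}=\tilde BN^{(j)}-(D-1)N^{(j-1)}$ for $j\ge2$. Hence
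$$
N^{(j)}=a^jP_j(\tilde B/a). \tag{C.3}
$$
A non-backtracking walk that enters an attached tree never returns. So for $u,v\in G_0$, the entry $N^{(j)}_{uv}$ counts walks in $G_0$ itself.

For $f=\sum_jc_jU_j$ we write $f_D=\sum_jc_jP_j$. The coefficients of $f_D-f$ are $O(1/D)$.

### C.3 The Ambient Part of the Certificate

**Proposition 9.** *For every $\zeta>0$ there is a constant $K$ such that, with probability at least $1-\zeta-o(1)$, there is a $\mu$-admissible $Z_0$ with*
$$
\|Z_0\|\le(1+\zeta)\Lambda,\qquad\mu=K\big(n_{\min}^{-1}+d_*^{-m}\big).
$$

*Proof.* Fix a small $\theta>0$ and take $D=\lceil d+\theta d_*\rceil$. By Lemma 8 and Markov's inequality, there is a constant $M$ such that $\|B-qJ\|\le M\sqrt D$ with probability at least $1-\zeta$. Take $f$ from Lemma 7 for the interval $[-M-3,M+3]$, and let $L$ be its degree. We also assume the conclusions of Lemma 8 with $\ell=L+4$.

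*Step 1: nodes of degree at most $D$.* Let $J_0$ be the all-ones matrix on the nodes of $G_0$, and put $W=\tilde B-qJ_0$. The attached edges form a forest of maximum degree at most $D$, whose adjacency operator has norm at most $2\sqrt D$. So $\|W\|\le(M+3)a$ for large $n$.

Let $F$ be the restriction of $af_D(W/a)$ to the nodes of $G_0$, extended by zero on $X$. Then
$$
\|F\|\le(\kappa_m+2\theta)\sqrt D .
$$
The difference $W^i-\tilde B^i$ is a signed sum of fewer than $2^i$ products, each containing a factor $qJ_0$. All factors are nonnegative, with row and column sums at most $D$. So each product has entries at most $qD^{i-1}=n^{-1+o(1)}$. By (C.3), for $u,v\in G_0$,
$$
F_{uv}=\sum_{j\le L,\ j\text{ odd}}c_j\,a^{1-j}N^{(j)}_{uv}+O(n^{-1/2}). \tag{C.4}
$$
Here $N^{(j)}_{uv}\le2$ by Lemma 8(2). Also $c_1\ge1$, and negative coefficients occur only for $j\ge2m+1$. Hence
$$
F_{uv}\ge B_{uv}-O(D^{-m})\qquad\text{for }u,v\in G_0 .
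$$

*Step 2: nodes of high degree.* If $m\ge2$, then $d_*\sim d$ and $X$ is empty by Lemma 8(1). In that case put $T=F$.

Suppose $m=1$. For $x\in X$, let $\Gamma_x$ be the set of nodes outside $X$ whose only neighbor in $X$ is $x$. Let $H$ be the adjacency matrix of the disjoint stars joining each $x$ to $\Gamma_x$, so that $\|H\|\le\sqrt\Delta$. Let $E$ be the adjacency matrix of the remaining edges that meet $X$.

By Lemma 8(4), every node has $O(1)$ nodes of $X$ within distance $2$. By Lemma 8(2), two nodes have at most two common neighbors. Thus $E$ has bounded degrees, so $\|E\|=O(1)$ and $|\Gamma_x|\ge D-O(1)$.

Let $\Pi$ be the orthogonal projection onto the span of the indicators of the sets $\Gamma_x$. Put
$$
F'=(\mathrm{Id}-\Pi)F(\mathrm{Id}-\Pi),\qquad T=H+E+F' .
$$
The range of $H$ is spanned by these indicators and the coordinate vectors of $X$. The matrix $F'$ annihilates all of them. Hence $\|H+F'\|\le\max\{\|H\|,\|F\|\}$.

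A non-backtracking walk in $G_0$ that starts in $\Gamma_x$ extends to one in $G$ that starts at $x$. So $\sum_{w\in\Gamma_x}N^{(j)}_{wv}\le2$ for $j\le L$. By (C.4), the entries of $\Pi F$ are $O(1/D)$. The same holds for its transpose, and for $\Pi F\Pi$, whose entries are averages of those of $\Pi F$. Thus $F'_{uv}=F_{uv}+O(1/D)$.

In both cases we have obtained a symmetric matrix $T$ with
$$
T_{uv}\ge B_{uv}-O(D^{-m}),\qquad\|T\|\le\max\{\sqrt\Delta,(\kappa_m+2\theta)\sqrt D\}+O(1).
$$

*Step 3: centering.* By (C.4), the entries of $T$ are $O(1)$, and they are $O(n^{-1/2})$ for pairs at distance more than $L+4$ in $G$. By Lemma 8(2), each community has $O(1)$ nodes within distance $L+4$ of a given node. Since $n_{\max}=n^{o(1)}$,
$$
\sum_{v\in V_k}|T_{uv}|=O(1)\qquad\text{for all }u\text{ and }k. \tag{C.5}
$$
Let $T'$ be $T$ with its diagonal blocks set to zero, and put $Z_0=QT'Q$. By (C.5), $\|T-T'\|=O(1)$, and the entries of $Z_0-T'$ are $O(1/n_{\min})$.

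Since $D\ge\theta d_*$, the matrix $Z_0$ is $\mu$-admissible for $K$ large. Since $\sqrt D\le\sqrt d+\sqrt{\theta d_*}+1$ and $\Lambda\to\infty$, the norm bound holds when $\theta$ is small enough. ∎

### C.4 Success Above the Threshold

By (S3), $n_{\min}$ and $\min_kn_kp_k$ tend to infinity. Also $q/p_{\min}\le qn_{\min}=o(1)$ for large $n$, so $\rho_k=(1-o(1))n_kp_k$ uniformly.

Apply Chernoff's bound to the internal degrees, and Lemma 6 with $t=\sigma_k$. By (S2), w.h.p. and uniformly in $k$,
$$
\delta_k\ge(1-o(1))n_kp_k,\qquad s_k=O(\sigma_k+1)=o(\delta_k).
$$
For cliques these bounds hold deterministically.

Take $Z_0$ and $\mu$ from Proposition 9 with $\zeta\le\eta/4$, and put $\lambda=(1-\eta/4)\rho_{\min}$. By (S3) and (S4), $\mu=o(\bar p)$. The first two conditions of Lemma 5 follow. For the third, $\|Z_0\|\le(1-3\eta/8)\rho_{\min}$, while
$$
\frac{4(\lambda+\mu n_k)s_k}{\delta_k}=o(\lambda)+O(\mu\omega+\mu/p_{\min})=o(\rho_{\min}).
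$$
So the program succeeds with probability at least $1-\zeta-o(1)$, and $\zeta$ is arbitrary. ∎

### C.5 Failure Below the Threshold

By (A.6), w.h.p. $\delta_{\min}\le(1+o(1))\rho_{\min}$. If $\Lambda=\sqrt{d_*}$, failure follows from Theorem 1(3) and Lemma 8(1). Passing to a subsequence, we may therefore assume that $\Lambda=\kappa_m\sqrt d$, and so $d\to\infty$.

Use the regular completion with $D=\lceil d+d^{2/3}\rceil$. By Chebyshev's inequality, a node lies in $X$ with probability $o(1)$, also when we condition on one of its edges. So w.h.p. $G_0$ has $(1-o(1))n$ nodes and $(1+o(1))nd/2$ edges.

Let $g=\sum_jb_jU_j$ attain (2.2). Let $S$ be the restriction of $g_D(\tilde B/a)$ to $G_0$, extended by zero. By (C.3),
$$
S_{uv}=\sum_jb_ja^{-j}N^{(j)}_{uv}\ge0\qquad\text{for }u,v\in G_0 .
$$

Let $\nu_n$ be the average, over the nodes of $G_0$, of the spectral measures of $\tilde B/a$ at those nodes. Splitting $g_D$ into its positive and negative parts writes $S$ as a difference of positive semidefinite matrices. Taking traces gives $\|S\|_\star\le n\int|g_D|\,d\nu_n$.

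For each fixed $\ell$, the $\ell$-th moment at a good node is that of the $D$-regular tree. This tends to the $\ell$-th moment of $\nu$. The other nodes contribute $O(n^{-1/2}D^\ell)=o(1)$ to the average. So all moments of $\nu_n$ converge in probability to those of $\nu$, and w.h.p.
$$
\|S\|_\star\le n\Big(\int|g|\,d\nu+o(1)\Big). \tag{C.6}
$$

Suppose a certificate exists. We bound $\langle Z,S\rangle$ from below in three parts.

- On pairs in the same community, $|Z_{uv}|\le\lambda$. By Lemma 8(3), the entries of $S$ on these pairs sum to $O(\sqrt n\,D^{2m})=o(n)$.
- By (A.2), the term $j=1$ contributes at least $(1-\mu)(b_1-o(1))\,n\sqrt d$.
- By (A.2), a term with $3\le j\le2m-1$ contributes at least $-\mu b_ja^{-j}nD^j=-O(\mu d^{m-1})\,n\sqrt d$ on pairs in different communities.

We compare the total with $\langle Z,S\rangle\le\lambda\|S\|_\star$ and (C.6).

If $m=1$, the third part is absent, and $\lambda\ge(1-\mu)(\kappa_1-o(1))\sqrt d$. Since $\lambda\le(1-\mu)\delta_{\min}$, we get $\delta_{\min}\ge(\kappa_1-o(1))\sqrt d$.

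If $m\ge2$, then (A.3) and (A.6) give $\mu\le2p_{\min}$ and $\lambda\le2\rho_{\min}$. When $\omega>0$, condition (S2) allows us to use (A.7), which gives $\mu\le2\sqrt3\,\rho_{\min}/\omega$. Hence $\mu=O(\bar p)$, and $\mu d^{m-1}\to0$ by (S4). Therefore $\delta_{\min}\ge\lambda\ge(\kappa_m-o(1))\sqrt d$.

In both cases this contradicts $\rho_{\min}\le(1-\eta)\Lambda$. ∎

## D Computations for the Examples

The inequality $D_{\rm KL}(x,q)\ge x\log(x/(eq))$ and (B.1) show that, in the setting of Theorem 2,
$$
\max\{q,1/n_{\min}\}\le\tau\le e^2q+(\log n)/n_{\min}.
$$
They also show that $\tau\asymp1/n_{\min}$ when $qn_{\min}\le n^{-c}$ for a fixed $c>0$.

**Example 1.** With high probability an edge leaves a given smallest community, so $\hat\tau\ge1/\log n$. By (A.6), a sparse community has $\delta_k/(n_k-1)\le n^{-1/2+o(1)}$. Both programs fail by Theorem 1.

**Example 2.** Up to factors $n^{o(1)}$,
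$$
\tau=n^{-\min\{\beta,\epsilon\}},\qquad\omega=n^{(1+\alpha)/2},\qquad\rho_{\min}=n^{\min\{\epsilon,1-\alpha\}} .
$$
The first ratio in $R$ tends to infinity if $\epsilon>\alpha$, and to zero if $\epsilon<\alpha$. Since $\frac{1+\alpha}2-\beta<\frac{1-\beta}2$, the exponent of the second ratio is
$$
\min\{\epsilon,1-\alpha\}-\max\Big\{\frac{1-\beta}2,\ \frac{1+\alpha}2-\epsilon\Big\}.
$$
For $\epsilon\ge\alpha$ the maximum is below $1-\alpha$. This gives (1.3).

At $(0.5,0.9,0.3)$ we have, up to logarithmic factors,
$$
\rho_{\min}^2=n^{0.6},\qquad\max_k\sigma_k^2=n^{0.5},\qquad nq=n^{0.1},\qquad\min_k\frac{\rho_k^2}{\sigma_k^2}\ge n^{0.3},\qquad\frac{n_{\min}(p_{\min}-q)^2}{q(1-q)}=n^{0.2}.
$$
Also $\sum_kn_k^{-3}\to0$. So the hypotheses of Theorems 1 and 2 of [JHDF15] hold, whatever their implied constants.

**Example 3.** Here $\tau\asymp1/N$, $\omega\asymp\sqrt{N'}$ and $\rho_{\min}\asymp N$. Hence $R\asymp\min\{N/\sqrt{\log n},\ N^2/\sqrt{N'}\}$.

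**Example 4.** Here $d_*=\xi b\log n$ and $\bar p\asymp\sqrt{(\log n)/N}$. So $n_{\min}\bar p\asymp(\log n)/\sqrt N\to\infty$, and (S1)–(S4) hold with $m=1$. This gives (1.4). If $N\gg\log^2n$, the second inequality in (2.1) is violated.

For cliques, $\bar p=1$ and (S2) is vacuous. We have $d_*=e\log n$ when $d=\log n$, and $d_*\sim\log n/\log\log n$ when $d=1$.

**Example 5.** Condition (S2) holds because $\sigma_k^2\gtrsim\sqrt d\gg\log n$. We have $\rho_{\min}/\omega\asymp d^{1/4-\gamma}$, so $\bar p=d^{-\gamma}$ and $m=\lceil\gamma\rceil$. With the extra community, $\omega\asymp d^{1.4}$, $\bar p=d^{-1.1}$ and $n_{\min}\bar p\asymp d^{0.3}$. Hence $m=2$.

To evaluate $\kappa_2$, take $g=U_3+(w-2)U_1=t(t^2-4+w)$ with $w\ge2$. For $w\ge4$ the ratio in (2.2) decreases from $15\pi/32$ to $3\pi/8$. Direct integration on the remaining range gives
$$
\kappa_2=\max_{2\le w\le4}\ \frac{15\pi(w-2)}{4\,(24-10w+w^{5/2})}\approx1.50 .
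$$
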